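\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\newcommand{\rat}{\mathrm{rat}}
\newcommand{\mal}{\mathrm{mal}}

\begin{document}
\title{Exact Sequential Safe Equilibrium in Deterministic Game Trees:\\
Quasi-Polynomial Time for One Opponent, PPAD-Hard for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a safe equilibrium, each opponent is rational with a specified probability and otherwise minimizes our payoff. In a game tree with perfect information, both extremes (Nash equilibrium and maximin) are solved by backward induction. We study the complexity of the cases in between, for explicitly given trees without chance moves, when we are known to be rational and all play must be sequentially rational. With one opponent, we compute an exact equilibrium in quasi-polynomial time, and in polynomial time if the tree has bounded Strahler number. With two opponents, we prove that exact computation is PPAD-hard for all fixed rational probabilities of malice in $(0,1)$. The same proofs locate a threshold for general two-player signaling and reputation games on such trees with one informed player. An exact sequential equilibrium can be computed in quasi-polynomial time if that player has two types, and the problem is PPAD-hard with three.
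\end{abstract}

\section{Introduction}
\label{se:intro}
A player who relies on the rationality of an opponent may be badly hurt, and a player who prepares only for the worst gives up the gains from cooperation. Ganzfried~\cite{Ganzfried} proposed \emph{safe equilibrium} as a compromise: opponent $i$ minimizes our payoff with probability $\epsilon_i$ and best responds otherwise. He showed that it is PPAD-hard to compute in strategic form, gave algorithms for two and for more players, and suggested that the analysis should carry over to richer models.

His hardness result is inherited from Nash equilibrium, so it does not tell us what safety itself costs. Game trees with perfect information are a natural place to ask this question. They are the basic model of sequential interaction, and backward induction finds both a subgame perfect equilibrium and a maximin strategy. They also bring in an effect that simultaneous moves cannot have. We learn about an opponent from its moves, and so a malicious opponent may imitate a rational one in order to be trusted later. The solution of a subtree then depends on our belief when we reach it, while that belief depends on the solution of the subtree.

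We show that the number of opponents determines how serious this circularity is. Throughout, the tree is given explicitly and has no chance moves, player~1 (``we'') is known to be rational, and we seek an exact equilibrium that is sequential in the sense of Kreps and Wilson~\cite{KW1}. With two opponents the problem is PPAD-hard, however small the fixed positive probabilities $\epsilon_2,\epsilon_3$ are (Theorem~\ref{th:hard}). Two hidden bits thus turn backward induction into a problem as hard as finding a general Nash equilibrium. With one opponent the problem can be solved in time $L^{O(1)}n^{O(\log n)}$, where $n$ is the number of nodes and $L$ is the input length (Theorem~\ref{th:alg}). It is therefore not PPAD-hard unless every problem in PPAD has a quasi-polynomial algorithm.

Neither proof is limited to malicious opponents. Consider two-player trees in which one player has a private type and payoffs depend on it arbitrarily, as in the reputation models of Kreps and Wilson~\cite{KW2} and Milgrom and Roberts~\cite{MR}. Our algorithm solves every such game with two types, and our hardness result holds with three. For general two-player extensive-form games, exact sequential equilibria can be found by complementary pivoting~\cite{MS,FG}; see~\cite{Etessami} for more players and~\cite{KCW} for recent work on computing perfect Bayesian equilibria. We know of no earlier subexponential exact algorithm for two types, and of no earlier PPAD-hardness result for a constant number of types in this model.

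We use several ideas from other work. Malice was modeled as a Bayesian type in congestion games by Gairing~\cite{Gairing}. Our algorithm alternates between changing beliefs and changing the informed player's payoffs, and allows slack in the payoff of a type of probability zero. Both devices come from Hart~\cite{Hart} and Aumann and Hart~\cite{AH}. Passing a polygonal curve of partial equilibria up a tree was proposed for graphical games by Littman, Kearns and Singh~\cite{LKS}, but Elkind, Goldberg and Goldberg~\cite{EGG} showed that the corrected method takes exponential time there. Our main algorithmic contribution is a way of merging curves that keeps them short. Our reduction starts from the planar embedding of Chen and Deng~\cite{CD}. Like Mehta~\cite{Mehta} it simulates Boolean circuits by piecewise linear maps, and like the reduction of Deligkas, Fearnley and Savani~\cite{DFS} for polymatrix games it passes a whole computation through a constant number of real values. Here only two such values are available, namely the beliefs about the two opponents.

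\section{Sequential Safe Equilibrium}
\label{se:def}
A \emph{game tree} is a finite rooted binary tree in which each internal node belongs to a player and each leaf gives a rational payoff $u_i$ to each player $i$. All moves are observed and there are no chance moves. A node with more than two actions can be split into binary nodes of the same player, and an equilibrium of the split tree gives one of the original, so we use such nodes freely.

Recall that a \emph{sequential equilibrium} consists of behavior strategies and beliefs such that each player acts optimally at every information set, and such that the pair is a limit of completely mixed strategies and the beliefs that they induce. Every finite game of perfect recall has one~\cite{KW1}.

\begin{definition}
Let $G$ be a game tree and let $\epsilon_i\in(0,1)$ for each opponent $i\neq1$. In the game $G_\epsilon$, each opponent $i$ is independently made \emph{malicious} with probability $\epsilon_i$ and \emph{rational} otherwise, and only $i$ is told which. Then $G$ is played. Player~1 receives $u_1$, a rational opponent $i$ receives $u_i$, and a malicious opponent receives $-u_1$. A \emph{sequential $\epsilon$-safe equilibrium} of $G$ is a sequential equilibrium of $G_\epsilon$.
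\end{definition}

The Nash equilibria of $G_\epsilon$ give exactly the $\epsilon$-safe equilibria of the strategic form of $G$, as in Definition~2 of~\cite{Ganzfried} (for two players, Definition~1 with $\epsilon_1=0$). The next observation, a standard threat construction, explains why we ask for sequential rationality: without it our strategy need not respond to $\epsilon$ at all.

\begin{proposition}
\label{pr:threat}
Every two-player game tree has a pure maximin strategy for player~1 that belongs to a Nash equilibrium of $G_\epsilon$ for every $\epsilon$.
\end{proposition}
\begin{proof}
Give each node its minimax value for $u_1$. Player~1 always moves to a child of greatest value, and the malicious opponent to a child of least value. The rational opponent plays a pure best response to player~1, except that it copies the malicious opponent at nodes that player~1's strategy excludes. Against either opponent, if player~1 first deviates at $h$ then she receives at most the value of $h$, while conforming gives her at least that value.
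\end{proof}

As an example, suppose that the opponent may stay out, with payoffs $(0,0)$, or enter. After entry player~1 may guard, with payoffs $(1,1)$, or trust. A trusted opponent may cooperate, with payoffs $(2,2)$, or betray, with payoffs $(-1,0)$. In Proposition~\ref{pr:threat} we guard because even the rational opponent threatens betrayal. In a sequential safe equilibrium we trust if $\epsilon_2<1/3$. If $\epsilon_2>1/3$, the only solution is that we trust with probability $1/2$ and the malicious opponent enters with probability $(1-\epsilon_2)/(2\epsilon_2)$.

\begin{definition}
A \emph{$k$-type game} is a two-player game tree in which player~2 is first privately told a type $\theta$, drawn from a prior with full support on $k$ types. At a leaf $z$ the players receive rational payoffs $a_\theta(z)$ and $b_\theta(z)$.
\end{definition}

With one opponent, $G_\epsilon$ is the 2-type game with $a_0=a_1=u_1$, $b_0=u_2$ and $b_1=-u_1$.

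\section{Hardness with two opponents}
\label{se:hard}

\begin{theorem}
\label{th:hard}
(a) For all fixed rational $\epsilon_2,\epsilon_3\in(0,1)$, computing an exact sequential $\epsilon$-safe equilibrium of a three-player game tree is PPAD-hard.
(b) For every fixed rational prior with full support, computing an exact sequential equilibrium of a 3-type game is PPAD-hard.
\end{theorem}

The reduction reads only polynomially many bits of two action probabilities. It therefore also applies to finding a profile within a distance $\delta$, given in binary, of an exact equilibrium, and the representation of irrational probabilities is not an issue.

We derive both parts from one auxiliary model. An \emph{exit game} is a tree with \emph{choice nodes}, which belong to player~1, and \emph{$A$-nodes} and \emph{$B$-nodes}, which have two actions, \emph{stay} and \emph{exit}. Exiting leads directly to a leaf. There are three types $0,A,B$. Type $A$ decides at $A$-nodes and type $B$ at $B$-nodes; in all other cases a type stays. Each leaf has payoffs $a_0,a_A,a_B$ for player~1, and payoffs $r_A,r_B$ for types $A$ and $B$.

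The root is given \emph{weights} $(x,y)\in[0,1]^2$. On passing an $A$-node, $x$ is multiplied by the probability that $A$ stays. The same holds for $y$ at $B$-nodes. The \emph{value} of a node with weights $(x,y)$ is
$$V=\mathbb E_0[a_0]+x\,\mathbb E_A[a_A]+y\,\mathbb E_B[a_B],$$
where $\mathbb E_\theta$ refers to play from that node against type $\theta$. In an \emph{equilibrium}, player~1 uses only children of greatest value at every choice node, and each $\theta\in\{A,B\}$ uses only actions that maximize $\mathbb E_\theta[r_\theta]$ at every $\theta$-node. An equilibrium restricts to an equilibrium of each subtree, with the weights at its root.

\begin{lemma}
\label{le:sim}
From an exit game with $|r_A|,|r_B|\le2$ we can construct, in polynomial time, an instance of either problem in Theorem~\ref{th:hard}, every solution of which restricts to an equilibrium of the exit game with weights $(1,1)$.
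\end{lemma}
\begin{proof}
For (b), let $\pi$ be the prior and give player~2 all $A$-nodes and $B$-nodes. Player~1 receives $a_\theta/\pi_\theta$ against type $\theta$. Types $0,A,B$ receive $0,r_A,r_B$, except that a type receives $-3$ at any exit leaf that is not its own. By backward induction no type takes such an exit. Beliefs are therefore proportional to $(\pi_0,\pi_Ax,\pi_By)$, and player~1's conditional payoff is a positive multiple of $V$.

For (a), give the $A$-nodes to player~2 and the $B$-nodes to player~3. Replace each leaf by two further moves: player~2 announces $k\in\{\rat,\mal\}$, and then player~3 announces $l\in\{\rat,\mal\}$. At that leaf put
$$P(\mal,\mal)=\frac{a_0}{\epsilon_2\epsilon_3},\quad
P(\rat,\mal)=\frac{a_A}{(1-\epsilon_2)\epsilon_3},\quad
P(\mal,\rat)=\frac{a_B}{\epsilon_2(1-\epsilon_3)},\quad
P(\rat,\rat)=0.$$
Let $D$ exceed the absolute values of all these numbers over all leaves. Overwrite $P(\mal,\cdot)$ by $D$ at exits of $A$-nodes, and $P(\cdot,\mal)$ by $D$ at exits of $B$-nodes. With $C=2D+5$ and brackets denoting indicators, the payoffs are
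\begin{gather*}
u_1=C[k=\rat]+C[l=\rat]+P(k,l),\\
u_2=C[k=\rat]+r_A[l=\mal],\qquad u_3=C[l=\rat]+r_B[k=\mal].
\end{gather*}
Both types of player~3 strictly prefer to announce the truth, and then so do both types of player~2. By backward induction a malicious player never exits, since exiting gives $P=D$ and staying gives $P<D$. So each opponent is malicious with positive conditional probability at every internal node of the exit game. The rational player~2 therefore maximizes the expectation of $r_A$ along plays in which player~3 stays, exactly as type $A$ does. Likewise the rational player~3 acts as type $B$. Finally, player~1's conditional payoff at a choice node is a constant plus a positive multiple of the value of the child that she chooses.
\end{proof}

We now use exit games to evaluate functions. Let $Q_\rho=[\rho,1]^2$. An exit game \emph{computes $F$ within $\delta$ on $Q_\rho$} if $|V-F(x,y)|\le\delta$ at the root, for all weights $(x,y)\in Q_\rho$ and all equilibria with those weights. We keep $r_A,r_B$ in $[-1,1]$, noting that a positive affine change of either one preserves equilibria.

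Three operations are immediate. A leaf computes any affine function. A choice node computes the maximum of its children. For $\lambda>0$ and $\ell=\ell_0+\ell_Ax+\ell_By$, replacing $a_\theta$ by $\lambda a_\theta+\ell_\theta$ at every leaf of a game $G$ preserves its equilibria and changes $V$ to $\lambda V+\ell$. We call this game $\lambda G+\ell$. The fourth operation, a \emph{cap}, lets one weight control the other. It also holds with the roles of $x$ and $y$ exchanged.

\begin{lemma}
\label{le:cap}
Let $\rho,\delta\in(0,1]$, $\Lambda\ge1$ and $\delta'=\rho\delta/(16\Lambda)$. Let $F:[0,1]^2\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz in $x$, and let $\varphi:[0,1]\to[\rho,1]$. Suppose that, on $Q_{\rho/2}$, the game $G$ computes $F$ within $\delta/2$ and the game $H$ computes $-\varphi(y)$ within $\delta'$. Then one copy of each, with four more nodes, gives a game that computes $F(\min\{x,\varphi(y)\},y)$ within $\delta$ on $Q_\rho$.
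\end{lemma}
\begin{proof}
Let $K=(\Lambda+1)/\delta'$. The root is an $A$-node whose exit leaf has all payoffs zero. Staying leads to a choice node with three children:
\begin{enumerate}
\item $G$, with $r_A$ replaced by $(r_A+2)/3>0$;
\item $KH+Kx$, with $r_A$ replaced by $(r_A-2)/3<0$;
\item a leaf of value $(9W/\rho)(3\rho/4-x)$, with $r_A=1$ and $r_B=0$.
\end{enumerate}
Here $W$ is a positive integer that is at least $3|a_\theta|$ for every $\theta$ and every leaf of the first two children. It bounds the absolute values of those children at all weights.

Take an equilibrium with weights $(x,y)\in Q_\rho$, and let $(x',y)$ be the weights at the choice node. The root and the choice node have the same value. If $x'<x$, then type $A$ is willing to exit, so child~2 is used. If $x'>0$, then type $A$ is willing to stay, so child~1 or child~3 is used.

If $x'\le\rho/2$, then $x'<x$ and child~3 is strictly better than child~2, a contradiction. Thus $(x',y)\in Q_{\rho/2}$. The value of child~1 is then at most $\Lambda+1$ in absolute value, and the value of child~2 is within $\Lambda+1$ of $K(x'-\varphi(y))$. If $x'<x$, the use of child~2 gives $x'\ge\varphi(y)-2\delta'$. In every case, therefore,
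$$x'\ge\min\{x,\varphi(y)\}-2\delta'\ge7\rho/8.$$
It follows that child~3 has value below $-W$, so child~1 is used. This gives $x'\le\varphi(y)+2\delta'$. As $x'\le x$, we have $|x'-\min\{x,\varphi(y)\}|\le2\delta'$. The value at the root is that of child~1, and its error is at most $\delta/2+2\Lambda\delta'\le\delta$.
\end{proof}

An \emph{expression} is a formula for a function of one real variable, built from rational affine functions by taking maxima, adding affine functions, and composing.

\begin{lemma}
\label{le:expr}
Given an expression $f$ and rational $\rho,\delta\in(0,1]$ in binary, we can construct in polynomial time an exit game that computes $f(x)$ within $\delta$ on $Q_\rho$. The same holds for $f(y)$.
\end{lemma}
\begin{proof}
We recurse on the formula. Only a composition $f=g\circ h$ needs an argument. Choose a positive integer $\beta\ge\max_{[0,1]}|h|$, and put
$$\varphi(x)=\frac\rho4\Big(3-\frac{h(x)}\beta\Big)\in[\rho/2,\rho],\qquad
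\tilde g(y)=g\big(\beta(3-4y/\rho)\big).$$
On $Q_\rho$ we have $\tilde g(\min\{y,\varphi(x)\})=g(h(x))$. The function $-\varphi$ is a positive multiple of $h$ plus a constant. The function $\tilde g$ has an expression with as many operations as $g$, because the affine substitution can be absorbed in the coefficients. So we recurse on $h(x)$ and $\tilde g(y)$ and apply Lemma~\ref{le:cap} with parameter $\rho/2$, capping $y$. The number of nodes is linear in the size of $f$.

It remains to bound the numbers. Each recursive call concerns a subformula of $f$ composed with an affine map. Each subformula has a Lipschitz constant and a value at zero whose magnitudes have easily computed bounds of polynomial bit length. Hence, from one level of recursion to the next, the bit lengths of the affine map, of $\beta$ and of $\Lambda$ grow by at most a fixed polynomial, and $\rho$ is divided by at most 4. The bit length of $\delta$ then also grows by at most a polynomial per level. On returning from the recursion, the logarithm of the largest payoff, and with it that of $W$, grows by at most a polynomial per level. Each leaf undergoes linearly many affine changes, all with coefficients of polynomial bit length.
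\end{proof}

Expressions include negation, and hence minima. They therefore include every continuous piecewise linear function with a bounded number of rational pieces, since such a function is a maximum of minima of its pieces.

\begin{lemma}
\label{le:circuit}
Expressions for the following can be constructed in polynomial time, where $k\ge2$ is given in unary:
(i) $\dist(t,4\mathbb Z)$ on $[-2^k,2^k]$;
(ii) for $c\in\{0,1,2,3\}$, a function $R_c$ such that $R_c(t)=i$ whenever $|t|\le 2^k$, $i\equiv c\pmod4$ and $|t-i|\le1$;
(iii) a function that agrees on $\{0,\dots,2^k-1\}$ with an integer function given by a Boolean circuit.
\end{lemma}
\begin{proof}
For (i), apply $t\mapsto|t|$, and then $t\mapsto|t-2^j|$ for $j=k-1,\dots,2$. These maps preserve the distance to $4\mathbb Z$ and bring $t$ into $[0,4]$. Finish with $t\mapsto2-|t-2|$. For (ii), take $R_c(t)=t+1-\dist(t+1-c,4\mathbb Z)$, using (i) with $k+1$.

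For (iii), add a constant so that the outputs are nonnegative. View the input as a binary word, padded with enough leading zeros to hold all wires of the circuit. Rotating the word by one position is affine on each of two intervals of integers. Applying an arbitrary map to its three leading bits is affine on each of eight intervals. By linear interpolation both steps have expressions with a bounded number of operations. Polynomially many steps realize any permutation of the positions. So we can evaluate the gates in order, move the output to the low positions, and clear the others.
\end{proof}

Caps let us compare one weight with a complicated function of the other. The next lemma shows that a bounded number of such comparisons describes a hard coloring. We reduce from the PPAD-complete problem \textsc{End-of-Line}~\cite{Papadimitriou}. Its input consists of successor and predecessor circuits for a loopless directed graph on $\{0,\dots,M-1\}$ with in-degrees and out-degrees at most one, in which vertex $0$ has an outgoing edge and no incoming edge. A solution is another vertex of total degree one.

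A \emph{test} on the grid $\{0,\dots,N\}^2$ is a condition $i\le f(j)$ or $j\le f(i)$, where $f$ is given by a circuit and has values in $\{-1,\dots,N\}$. We regard $i$ as the column and $j$ as the row.

\begin{lemma}
\label{le:color}
From an \textsc{End-of-Line} instance we can construct, in polynomial time, ten tests and a coloring of a grid with colors $0,1,2$, such that the color of a point depends only on which tests are true there and the following hold.
\begin{enumerate}
\item The top row and right column have color $0$, the bottom row avoids color $2$, and $(0,0)$ has color $1$. No two adjacent points of the left column have colors $0$ and $1$.
\item A solution can be read off in polynomial time from any unit square whose corners have all three colors.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in $\mathbb Z^2$ and translate at the end. Place vertex $v$ at $(20v,20v)$. Draw an edge $u\to v$ horizontally to $(20v,20u)$ and then vertically to $(20v,20v)$. Add a horizontal ray that enters vertex $0$ from the left. For $k=1,\dots,5$, \emph{lane $k$} is obtained by shifting every segment a distance $k$ to the left of its direction of travel. At a turn, the two shifted segments are extended or shortened until they meet. Let $\omega(i,j)$ be the sum modulo 6 of the numbers of the lane segments through $(i,j)$, where a turning point counts only for its horizontal segment. The color is $\lfloor\omega/2\rfloor$.

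Each row contains at most one horizontal lane segment, whose number and endpoints can be computed from $j$. Three tests give the bits of this number (take $f(j)\in\{-1,N\}$), and two decide whether $i$ is between the endpoints. Five more tests handle the columns.

For a directed segment, consider the signed distance to the left of its line, truncated to $[0,6]$. Near a straight part of the drawing, $\omega$ equals this function modulo 6. Near a left turn it equals the minimum of two such functions, near a right turn their maximum, and near a crossing their sum. A turn meets no third segment, since each row and column of the drawing carries only one. Hence on a unit square the values of $\omega$ lie among three consecutive residues, unless the square is within $\ell_\infty$-distance 7 of a solution vertex. Three consecutive residues give at most two colors, which proves the second claim.

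Take $N=20M+10$ and restrict to the columns $-10,\dots,N-10$ and the rows $2,\dots,N+2$. No lane meets the top row or the right column. The bottom row meets only the lanes leaving vertex $0$, which run east and then turn north, so $\omega\in\{0,1,2\}$ there. The colors in the left column, from the bottom, are $1,1,2,2,0,0,\dots$. This proves the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Take the coloring of Lemma~\ref{le:color}. We describe weights by the coordinates
$$\xi=(N+4)(2x-1)-2,\qquad \eta=(N+4)(2y-1)-2,$$
in which $Q_{1/2}$ is the square $[-2,N+2]^2$. We build an exit game in which player~1 reports the color of a grid point near $(\xi,\eta)$, and the two exiting types respond to her report.

\emph{Reports.} A report consists of residues $c,c'\in\{0,1,2,3\}$ and a set $S$ of tests. Its color is the one determined by $S$ as the set of true tests. It has a \emph{score}, defined by applying a sequence of caps to $(\xi,\eta)$. Let $\psi_c(t)$ equal $N+2$ if $\dist(t,c+4\mathbb Z)\le1/2$, equal $-2$ if this distance is at least $3/4$, and be affine in the distance in between. First apply
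$$\xi\leftarrow\min\{\xi,\psi_{c'}(\eta)\},\qquad\text{and then}\qquad \eta\leftarrow\min\{\eta,\psi_c(\xi)\}.$$
Next go through the tests in $S$ in a fixed order. For a test $i\le f(j)$, let $f^c(j)$ be the largest integer that is at most $f(j)$ and is congruent to $c$ modulo 4. Extend $f^c$ by Lemma~\ref{le:circuit}, and apply
$$\xi\leftarrow\min\{\xi,\ f^c(R_{c'}(\eta))+2\},$$
with the second argument truncated to $[-2,N+2]$. Treat a test $j\le f(i)$ symmetrically. The score is $1+|S|-176\Delta$, where $\Delta$ is the total decrease in $\xi+\eta$.

To compute the score, start with the affine function $1+|S|+176(\xi+\eta)$, wrap the at most twelve caps around it from last to first, and subtract $176(\xi+\eta)$. All functions involved have bounds and Lipschitz constants of polynomial bit length. By Lemmas~\ref{le:cap}--\ref{le:circuit}, we obtain in polynomial time a game that computes the score within $1/4$ on $Q_{1/2}$.

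\emph{The game.} The root is an $A$-node, followed on staying by a $B$-node. Both exit leaves have all payoffs zero. Then comes a choice node, whose children are the $16\cdot2^{10}$ report games and four leaves called \emph{walls}. The left, bottom, right and top walls have the values
$$-K\xi,\qquad -K\eta,\qquad K(\xi-N),\qquad K(\eta-N)$$
and the colors $2,1,0,0$. We choose $K$ so that $K/16$ exceeds the absolute value of every report game at all weights. Initially the walls have $r_A=r_B=0$. In each child we divide $(r_A,r_B)$ by 10 and add $(-1,-1)$, $(0,1)$ or $(1,0)$, according as its color is $0$, $1$ or $2$.

Fix an equilibrium with weights $(1,1)$. Let $(x,y)$, or equivalently $(\xi,\eta)$, be the weights at this choice node. Outside the square $\Omega=[-\frac1{16},N+\frac1{16}]^2$, only walls are used, and their values are positive.

\emph{Used reports are truthful.} Suppose that $(\xi,\eta)\in\Omega$. The report with $S=\emptyset$ and the residues of a nearest grid point has score 1. So again every used wall has positive value. Moreover, every used report has score at least $1/2$, and thus $\Delta\le1/16$. A cap at $-2$ would cause a larger decrease. The first two caps therefore show that there are integers $i\equiv c$ and $j\equiv c'\pmod 4$ such that $(\xi,\eta)$, and every point obtained from it during the caps, is within $\ell_\infty$-distance $13/16$ of $(i,j)$. In particular $(i,j)$ is a grid point.

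If a test $i\le f(j)$ is true, its cap is at least $i+2$ and changes nothing. If it is false, its cap is at most $i-2$ and causes a decrease of more than 1. The other tests are symmetric. So all tests in $S$ are true at $(i,j)$. If a true test were missing from $S$, adding it would raise the score by 1 and the value by at least $1/2$. Hence every used report has the color of a grid point $(i,j)$ with $|\xi-i|<1$ and $|\eta-j|<1$.

\emph{All three colors are used.} Let $\mu_0,\mu_1,\mu_2$ be their probabilities. The payoffs $g_A,g_B$ from staying at the first two nodes satisfy
$$|g_A-(\mu_2-\mu_0)|\le0.1,\qquad |g_B-(\mu_1-\mu_0)|\le0.1.$$
Suppose that $x=1$. Only walls are used, and not the left one, so $\mu_2=0$. From $g_A\ge0$ we get $\mu_0\le0.1$ and $\mu_1\ge0.9$. Then $g_B>0$, so $y=1$. But now the bottom wall is not used and $\mu_1=0$, a contradiction. Hence $x<1$, and symmetrically $y<1$. It follows that $g_A,g_B\le0$, and so $\mu_0\ge0.8/3$. If $x=0$ or $y=0$, then the left or bottom wall has value $K(N+6)$, which forces $\mu_0=0$. So $x,y>0$ and $g_A=g_B=0$. This gives $\mu_1,\mu_2\ge\mu_0-0.1>0$.

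\emph{No wall is used.} If the top wall is used, then $\eta>N$. All used reports then come from the top row and the bottom wall is not used, so color 1 is missing. Likewise, if the right wall is used then color 2 is missing. Suppose that neither is used. If the bottom wall is used, then $\eta<0$ and all used reports come from the bottom row. Color 2 must come from the left wall, so all used reports come from $(0,0)$, and color 0 is missing. If the left wall is the only wall used, then colors 0 and 1 occur at adjacent points of the left column, which is impossible.

Thus $(\xi,\eta)$ lies in a unit square with all three colors. Polynomially many bits of $x$ and $y$ locate this square among a bounded number of candidates. Lemmas~\ref{le:color} and~\ref{le:sim} complete the proof.
\end{proof}

\section{An algorithm for one opponent}
\label{se:alg}
The \emph{Strahler number} of a leaf is 0. That of an internal node is the larger of the numbers of its children if they differ, and their common number plus one otherwise. For a tree with $n$ nodes and height $d$, the Strahler number $s$ of the root is at most $\min\{d,\log_2n\}$. A centipede has $s=1$.

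\begin{theorem}
\label{th:alg}
Consider a 2-type game with a rational prior and input length $L$, on a tree with height $d$ and Strahler number $s$. An exact rational sequential equilibrium can be computed deterministically in time $L^{O(1)}(d+1)^{O(s)}$. In particular this holds for sequential $\epsilon$-safe equilibrium in two-player game trees.
\end{theorem}

The factor $(d+1)^{O(s)}$ is always $n^{O(\log n)}$. It is $n^{O(\log\log n)}$ for trees of polylogarithmic height, and polynomial for bounded $s$.

Call the types 0 and 1, scale so that $b_\theta\in[0,1]$, and let a belief be the probability $p$ of type 1. An \emph{equilibrium at $h$ with belief $p\in[0,1]$} consists of strategies and beliefs on the subtree of $h$, with belief $p$ at $h$, that satisfy three conditions. Moves of player~1 leave the belief unchanged. Bayes' rule is applied to each move of player~2 that has positive probability under the current belief. At every node the mover (each type, if the mover is player~2) uses only actions of greatest continuation payoff. These are the perfect Bayesian equilibria of Fudenberg and Tirole, who proved that they are sequential equilibria when actions are observed, types are independent, and each player has at most two types~\cite{FT}. So it suffices to find one at the root, with the prior as its belief.

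A \emph{state} is a tuple $(p,v;q,w)$ with $p,q\in[0,1]$ and $v,w\in\mathbb R$. Its second half encodes the payoff bounds
$$U_0=w,\qquad U_1=w+1-2q.$$
The state is \emph{valid at $h$} if some equilibrium at $h$ with belief $p$ gives player~1 the payoff $v$ and gives each type $\theta$ at most $U_\theta$, with equality if $\theta$ has positive probability. These coordinates make the two players symmetric. At a node of player~1, the \emph{position} of a state is the point $(p,v)$ of the plane. At a node of player~2 it is $(q,w)$.

\begin{lemma}
\label{le:rules}
Let $\sigma$ and $\sigma'$ be valid at the two children of $h$, and take positions as at $h$.
(i) If the position of $\sigma$ is equal to or vertically above that of $\sigma'$, then $\sigma$ is valid at $h$.
(ii) If the positions are equal, then $\lambda\sigma+(1-\lambda)\sigma'$ is valid at $h$ for every $\lambda\in[0,1]$.
\end{lemma}
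\begin{proof}
Use the given equilibria, with their beliefs, in the two subtrees. If $h$ belongs to player~1, the beliefs agree. She takes the first child with probability 1 in (i), and with probability $\lambda$ in (ii).

Suppose that $h$ belongs to player~2. Then $U_\theta\ge U'_\theta$ for both types, with equality in (ii). In (i) put $\lambda=1$. Let $p_\theta,p'_\theta$ be the probabilities of type $\theta$ in the two states, and let $\pi_\theta=\lambda p_\theta+(1-\lambda)p'_\theta$. If $\pi_\theta>0$, type $\theta$ takes the first child with probability $\lambda p_\theta/\pi_\theta$. Every child that it uses gives it exactly $U_\theta$, and neither child gives more. If $\pi_\theta=0$, it takes a better child and receives at most $U_\theta$. Bayes' rule holds at each child reached with positive probability, and player~1 receives $\lambda v+(1-\lambda)v'$.
\end{proof}

We call the segment in (ii) a \emph{bridge}. A \emph{1-edge} is a segment of states along which $(q,w)$ is constant, and a \emph{2-edge} is one along which $(p,v)$ is constant. Edges of length zero are allowed. A \emph{track} at $h$ is a path of valid states, made of alternating 1-edges and 2-edges, from a state with $p=q=0$ to a state with $p=q=1$. A track at the root contains an equilibrium for every prior. At a leaf, with $q^*=(1+b_0-b_1)/2$, we have the track
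\begin{equation}
\label{eq:leaf}
(0,a_0;0,b_0)\to(0,a_0;q^*,b_0)\to(1,a_1;q^*,b_0)\to(1,a_1;1,b_1+1).
\end{equation}

We now show how to merge tracks $X$ and $Y$ at the children of $h$. Their lengths must not be multiplied, and we cannot even afford to multiply the length of $X$ by a constant greater than one. We describe the merge at a node of player~1, and all geometric terms refer to positions. At a node of player~2, exchange the two halves of each state and the two kinds of edges. Note that positions along a track may turn back and cross themselves.

Let $f_Y(p)$ be the least $v$ among states of $Y$ with belief $p$, and define $f_X$ likewise. The lower envelope of $N\ge2$ segments has $O(N\log N)$ pieces~\cite{SA}. So if $Y$ has $N$ edges, we can partition $[0,1]$ into $m=O(N\log N)$ \emph{slabs}, which are single points (including 0 and 1) or open intervals, such that over each open slab $I$ the envelope $f_Y$ is attained by one 1-edge $e_I$ of $Y$.

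A state of $X$ is \emph{usable} if $v\ge f_Y(p)$, and a state of $Y$ is usable if $v\ge f_X(p)$. These are closed conditions, and usable states are valid at $h$ by Lemma~\ref{le:rules}. An \emph{arc} is a maximal usable subpath of $Y$. A \emph{dip} is a maximal unusable part of the path $X$. A dip is \emph{short} if its closure lies over a single open slab $I$, in which case both its ends have positions on $e_I$. Deleting the dips that are not short cuts $X$ into closed subpaths, which we call \emph{strands}.

Form a graph on the strands and arcs, joining a strand to an arc if they have a position in common. A \emph{route} is a simple path in this graph from a vertex containing the first state of $X$ or $Y$ to a vertex containing the last state of $X$ or $Y$. The bound in the next lemma does not depend on the length of $X$.

\begin{lemma}
\label{le:route}
There is a route with at most $m+1$ arcs.
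\end{lemma}
\begin{proof}
We first simplify the plane curve traced by $Y$. Between every two consecutive arcs choose an unusable state, called a sample. Take the first sample, and the last sample that lies over the same slab. If they differ, replace the part of the curve between them as follows: descend vertically to $f_Y$, run along $e_I$ if the slab is an open interval $I$, and ascend vertically. Repeat, starting from the next sample. Each slab is treated at most once, so at most $m+1$ arcs survive. The resulting curve $Y^\circ$ lies on or above $f_Y$. Its new vertical parts, including the ends of each run, lie strictly below $f_X$.

We use the mountain climbing theorem~\cite{Whittaker,GPY}: if $g_1,g_2:[0,1]\to[0,1]$ are continuous, piecewise linear, and fix 0 and 1, then there are maps $\tau_1,\tau_2$ of the same kind with $g_1\circ\tau_1=g_2\circ\tau_2$. (Constant pieces are allowed. By approximation, the compact polyhedron $\{(t_1,t_2):g_1(t_1)=g_2(t_2)\}$ has a connected subset containing $(0,0)$ and $(1,1)$, and so contains a polygonal path between them.) Thus two climbers can traverse $X$ and $Y^\circ$, moving backward when necessary, so that they always have the same $p$.

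While the first climber is at least as high as the second, its state is usable, so it stays in one strand. Consider one of the finitely many maximal time intervals during which the second climber is strictly higher. At each end of the interval, other than time 0 or 1, the climbers have the same position. During the interval the second climber is above $f_X$, so it stays in one surviving arc or in one run.

In the case of an arc, that arc is adjacent to the strands occupied just before and just after the interval. If the interval includes time 0 or time 1, the arc contains the first or last state of $Y$. In the case of a run along $e_I$, the first climber stays in one dip, starts and finishes at ends of that dip, and remains over $I$ throughout. Either it returns to the end at which it entered, or it traverses the whole dip, which is then short. Either way it is in the same strand before and after. We obtain a walk in the graph that uses only surviving arcs, and this walk contains a route.
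\end{proof}

To \emph{follow} a route, we traverse each of its strands and arcs from the entry state to the exit state, in whichever direction is needed, and join consecutive ones by bridges. We choose the two ends of each bridge on 1-edges, at a position that is an endpoint of one of these edges or the crossing point of their nonparallel lines. This is possible because every position on a track is attained on a 1-edge of the same strand or arc.

All states of the resulting path are valid at $h$, except possibly those in short dips. A short dip over $I$ can be replaced by a \emph{patch} of three edges: a bridge from one end of the dip to $e_I$, a segment of $e_I$ called the \emph{floor}, and a bridge to the other end. The floor is usable because the closure of the dip passes on or below every point of it.

Patching every short dip could still multiply the length by a constant. To prevent this, we partition the edges of each track into \emph{blocks}. A block is either a single edge or the three edges of a patch made in this or an earlier merge, with its bridges possibly shortened. At a leaf all blocks are single edges.

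Let $e$ and $e'$ be the first and last edges of $X$ that meet a short dip. Each joins a position on $e_I$ to a position strictly below it, so both are 1-edges. They are distinct, since a segment with two distinct points on the line of $e_I$ cannot go below that line. So there is at least one edge strictly between them. The dip is \emph{clean} if the edges strictly between $e$ and $e'$ form a union of blocks. Patching a clean dip shortens $e$ and $e'$, removes at least one block and creates one. It does not increase the number of blocks.

Otherwise the short dip is \emph{dirty}. Then one of $e,e'$, say $e$, belongs to an earlier patch together with its neighbor inside the dip, and one of these two edges is the floor of that patch. We give the dip a \emph{key}, which is a position in its closure. If the neighbor is the floor, then it is a 2-edge, and the key is its constant position. If $e$ is the floor, the key is the point at which $e$ meets $e_I$.

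We \emph{bypass} the dirty dips on the path as follows. Take the first one, and the last one with the same key (possibly the same dip). They lie over the same open slab $I$. Replace everything from the beginning of the first to the end of the last by a bridge, a segment of $e_I$, and a bridge. Then repeat on the remainder of the path. The closures of the two dips project to intersecting intervals, and over their union $X$ passes on or below $e_I$. So the new segment is usable. There is at most one bypass for each key.

Algorithm~\ref{al:main} gives the whole procedure. In the new track, the patches of clean dips are blocks, as are the blocks of $X$ that survive without being cut by the route or by a bypass. Every other edge, including every edge of a traversed arc, is a block by itself.

\begin{algorithm}
\caption{Exact sequential equilibrium of a 2-type game}
\label{al:main}
\textbf{Inputs}: Game tree, payoffs $a_\theta,b_\theta$, prior probability $\epsilon$ of type 1.
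\begin{algorithmic}
\State Give each leaf the track~(\ref{eq:leaf})
\For{each internal node $h$, from the bottom up}
\State Let $X$ be the track of a child of greatest Strahler number, and $Y$ that of the other child
\State Find a route with the fewest arcs, and follow it
\State Bypass the dirty dips, and then patch the remaining clean dips
\State Insert edges of length zero at the joins where needed to restore alternation
\EndFor
\State Choose a state with $p=\epsilon$ on the track of the root
\State Output the equilibrium obtained by applying Lemma~\ref{le:rules} from the top down
\end{algorithmic}
\end{algorithm}

We have seen that every merge produces a track. To bound its length, descend from $h$ to a leaf, always moving to the child that supplied $X$. Number the merges along this path $1,\dots,T$ from the bottom. Let $Y_t$ be the other track in merge $t$, with $N_t$ edges and $m_t$ slabs.

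\begin{lemma}
\label{le:size}
The track at an internal node $h$ has $O\big(T\sum_{t=1}^TN_t\log N_t\big)$ edges.
\end{lemma}
\begin{proof}
We count the keys in merge $t$. Every floor in a block of $X$ was created in some merge $r<t$. It is part of an envelope edge $e_J$ of $Y_r$ and lies over the open slab $J$ of that merge.

If merges $r$ and $t$ belong to different players, such a floor has a constant position in merge $t$, which is determined by $J$. These floors give at most $m_r$ keys. If the merges belong to the same player, a key on such a floor is the point where $e_J$ meets an envelope edge $e_I$ of $Y_t$. The two edges are not parallel, because the floor passes from $e_I$ to strictly below it. So the key is determined by the pair $(J,I)$, and $J$ and $I$ intersect. Two partitions of $[0,1]$ into $m_r$ and $m_t$ intervals have at most $m_r+m_t$ intersecting pairs. The number of keys is therefore
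$$k_t\le\sum_{r<t}(m_r+m_t).$$

By Lemma~\ref{le:route} the route has at most $m_t+1$ arcs and $m_t+2$ strands. After the bypasses, the path consists of at most $m_t+2+k_t$ nonoverlapping subpaths of $X$, at most $m_t+1$ disjoint subpaths of $Y_t$, and $O(m_t+k_t)$ other edges. Each subpath of $X$ cuts at most two blocks, which costs a bounded number of new blocks. Patching clean dips costs none. So merge $t$ increases the number of blocks by $O(N_t+m_t+k_t)$. Now sum over $t$, using $\sum_tk_t\le T\sum_tm_t$, the bound $m_t=O(N_t\log N_t)$, and the fact that a block has at most three edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
We may assume that $d\ge1$. Let $n_h$ be the size of the subtree of $h$, let $s_h$ be its Strahler number, and put $D=(d+1)^c$ for a large constant $c$. We claim that the track at $h$ has at most $3n_hD^{s_h}$ edges. This holds at leaves. In Lemma~\ref{le:size}, the tracks $Y_t$ come from disjoint subtrees with Strahler numbers at most $s_h-1$, and $T\le d$. By induction, $\sum_tN_t\le3n_hD^{s_h-1}$. Also $\log N_t=O(cd^2)$, because $n\le2^{d+1}$ and $s\le d$. So the track at $h$ has at most $O(cd^3)\cdot3n_hD^{s_h-1}$ edges, which proves the claim when $c$ is large enough.

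Next we bound the numbers. In each of the two planes, represent the vertices of a track and the lines supporting its nonconstant edges by integer homogeneous coordinates. Let $\|X\|$ be the largest absolute value used for $X$. In a merge, every new point is the intersection of a line of $X$ with a line of $Y$. Every new line supports a bridge, and joins a vertex of $X$ to a vertex of $Y$. Both operations are cross products, so the new coordinates are at most $2\|X\|\|Y\|$ in absolute value. Bit lengths thus add over disjoint subtrees, and remain polynomial in $L$.

Each merge consists of computing envelopes and intersections of segments, finding a shortest path in a graph, and scanning the resulting path. It takes time polynomial in $L$ and the lengths of the two tracks.

Finally, every state on the track at $h$ is a usable state of a child's track or lies on a bridge made at $h$. In the first case we find a state on a 1-edge of the other child's track whose position is equal or vertically below (with the kinds of edges exchanged at nodes of player~2). In the second case we take the two ends of the bridge. The proof of Lemma~\ref{le:rules} then gives the action probabilities at $h$, and we recurse on the two children. Each step evaluates or inverts affine functions whose coefficients have polynomial bit length, so the output is rational and has polynomial size. It is an equilibrium at the root whose belief is the prior, and hence a sequential equilibrium.
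\end{proof}

The tracks do not depend on $\epsilon$. One bottom-up pass therefore yields a connected family of sequential safe equilibrium payoffs that covers every probability of malice.

\section{Conclusion}
In explicit game trees without chance moves, an exact sequential safe equilibrium can be computed in quasi-polynomial time against one opponent, and is PPAD-hard to compute against two. The hardness is caused by the doubt about the opponents, since backward induction solves the same trees when they are known to be rational or known to be malicious. For two-player games with one informed player, the same threshold separates two types from three.

We do not know whether the two-type problem can be solved in polynomial time on all trees. Our algorithm does not cover chance moves inside the tree, or the two-player case in which both players may be malicious. Our reduction needs exponentially fine precision, so it does not rule out efficient approximation to inverse polynomial accuracy.

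\end{document}
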